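# Upgrading Nodes for Minimum Spanning Trees Is Harder than Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Krumke, Marathe, Noltemeier, Ravi, Ravi, Sundaram and Wirth, the length of an edge depends on how many of its endpoints have been upgraded. We ask what fraction of the best possible *saving* in minimum spanning tree weight can be obtained in polynomial time under an upgrading budget. Our results are the following.

1. Unless P = NP, the fraction 0.578 cannot be guaranteed. This is below the threshold $1-1/e$ for maximum coverage, and a separation persists when the budget may be exceeded by any fixed factor. Also, unless P = NP, the factor 2 in the claw selection step of Krumke et al. cannot be lowered to 1.3 by selecting node sets of any other shape.
2. If node costs are positive integers bounded by a constant, every fraction below $1-1/e$ can be guaranteed. For arbitrary costs and lengths, the fraction 0.432 can be guaranteed.
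3. For spanning arborescences in directed networks, the cost of meeting a weight bound cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$, assuming the Almost-Exponential Time Hypothesis.

**Keywords.** Hardness of approximation, Node upgrading, Spanning trees, Maximum coverage, Bicriteria problems.

## 1 Introduction and Problem Formulation

### 1.1 Motivation

Faster equipment at a node of a network shortens all the links at that node. Krumke et al. [KM+99] studied the cheapest way to bring the weight of a minimum spanning tree (MST) down to a target by such upgrades. For polynomially bounded length differences they gave an $O(\log n)$-approximation algorithm, and they obtained a logarithmic lower bound from a covering problem.

Their algorithm repeatedly upgrades a star-shaped set of nodes, called a *claw*. After spending $\alpha$ times the optimal cost, it has closed about a fraction $1-e^{-\alpha/2}$ of the distance to the target. For covering problems the corresponding fraction is $1-e^{-\alpha}$. The factor 2 arises because a node may be needed in two claws, once as a center and once as a leaf.

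One might expect larger pieces to remove this loss. We show that they do when node costs are bounded. For general costs, however, no polynomial time algorithm reaches the covering curve unless P = NP.

### 1.2 Preliminary Definitions

An instance consists of a connected graph $G=(V,E)$ on $n$ nodes, integer node costs $c(v)\ge0$, and integer edge lengths $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. When $W\subseteq V$ is upgraded, the edge $e=uv$ has length $d_W(e):=d_{|W\cap\{u,v\}|}(e)$. The *Paik–Sahni model* [PS95] with factor $\xi\in(0,1)$ is the case $d_1=\xi d_0$, $d_2=\xi^2d_0$.

We write $\mathrm{MST}(G,d)$ for the weight of an MST under lengths $d$, and put $\varphi(t):=1-e^{-t}$.

### 1.3 Problem Definition

The dual problem of [KM+99] asks for a set $W$ with $c(W)\le B$ that minimizes $\mathrm{MST}(G,d_W)$. Their hardness result excludes any useful multiplicative guarantee on this weight, even if $B$ is exceeded by a constant factor. We therefore measure the decrease in weight, which is the quantity tracked by their potential function.

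**Definition 1 (Saving and Yield)** *Let*
$$\mathrm{sav}(W):=\mathrm{MST}(G,d_0)-\mathrm{MST}(G,d_W),\qquad \mathrm{OPT}(B):=\max\{\mathrm{sav}(W):c(W)\le B\}.$$
*An algorithm has* yield $\gamma$ at budget factor $\alpha$ *if, for every instance and every $B$, it returns a set $W$ with $c(W)\le\alpha B$ and $\mathrm{sav}(W)\ge\gamma\,\mathrm{OPT}(B)$. The* quotient cost *of a set $W$ with positive saving is $c(W)/\mathrm{sav}(W)$.*

## 2 Summary of Results and Related Work

### 2.1 Summary of Results

For $m,p\ge0$ let $H(m,p):=m\,\varphi(p/m)$, with $H(0,p):=0$. Define $\sigma(\alpha)$ and $\rho(\alpha)$ as the unique solutions in $[0,\alpha]$ of
$$\sigma=\varphi(\alpha-\sigma),\qquad \rho=\varphi\bigl(\alpha-\rho+H(\alpha,\rho)\bigr).\tag{1}$$
For every $\alpha>0$ we have $\varphi(\alpha/2)<\sigma(\alpha)<\rho(\alpha)<\varphi(\alpha)$. Throughout, $\alpha$ and $\varepsilon$ are fixed positive rationals.

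1. Our main result is that, unless P = NP, no polynomial time algorithm has yield $\rho(\alpha)+\varepsilon$ at budget factor $\alpha$. This holds with polynomially bounded costs and lengths, and in the Paik–Sahni model with any fixed rational factor. The same reduction excludes a 1.3-approximation of the minimum quotient cost in the general model (Section 4).
2. For $\alpha\ge1$ and positive costs bounded by a constant, yield $\varphi(\alpha)-\varepsilon$ is attainable, and $\varphi(\alpha)+\varepsilon$ is not unless P = NP. For $\alpha\ge1$ and arbitrary costs, yield $\sigma(\alpha)-\varepsilon$ is attainable (Section 5).
3. Assuming the Almost-Exponential Time Hypothesis, the logarithmic guarantee of [KM+99] with a strict weight bound has no analogue for arborescences (Section 6).

The table gives rounded values of the four curves.

| $\alpha$ | claw analysis, $\varphi(\alpha/2)$ | our algorithm, $\sigma(\alpha)$ | **our hardness, $\rho(\alpha)$** | covering hardness, $\varphi(\alpha)$ |
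|---|---|---|---|---|
| 1 | 0.393 | 0.433 | **0.577** | 0.632 |
| 2 | 0.632 | 0.722 | **0.842** | 0.865 |

We do not determine the exact threshold for general costs. For $\alpha\ge1$, and unless P = NP, it lies between $\sigma(\alpha)$ and $\rho(\alpha)$.

### 2.2 Related Work

Node upgrading was introduced by Paik and Sahni [PS95]. The bottleneck version for spanning trees is treated in [KN+99], exact methods in [AS17], and edge upgrades in [SS14]. The curve $\varphi(\alpha/2)$ is implicit in Lemma 17 and recurrence (13) of [KM+99], at the costs where their algorithm completes an iteration.

To our knowledge, the only previous limit on the yield is $\varphi(\alpha)$, inherited from maximum coverage [Fei98, FLT04]. In covering problems, unequal costs do not change the threshold: $1-1/e$ is attainable for every monotone submodular function under a knapsack constraint [KMN99, Svi04]. Moreover, for such functions a single element has the best quotient cost. Unless P = NP, node upgrading differs in both respects.

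The technique closest to ours is that of Krishnaswamy and Sviridenko [KS12], who compose coverage instances to separate multi-level from ordinary facility location. Recursive composition also underlies [HK03]. We borrow the product idea from these papers. There, feasibility forces a solution to use a connected chain of levels. Here every node may be upgraded independently, so the reduction must reward chains through the edge lengths, and the analysis must cover solutions that ignore the reward.

Our algorithms use the partial enumeration and greedy analysis of [KMN99] and the Lagrangian rounding of Ravi and Goemans [RG96]. Separating opening costs from assignment costs is familiar from non-metric facility location [You00]. Several submodular objectives are handled simultaneously, by other means, in [CVZ10].

## 3 Covering Problems and the Trade-off Curves

We use the following form of Feige's theorem.

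**Theorem 2 ([Fei98, FLT04])** *Fix $c_0,\eta>0$. Given an integer $k$ and a family $\mathcal F$ of subsets of $U$, each of size $|U|/k$, it is NP-hard to distinguish between two cases:*

- *Yes: some $k$ sets partition $U$.*
- *No: for each $j\le c_0k$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\eta$ of $U$.*

For any fixed $\delta\in(0,1)$, we may assume that in the No case
$$\text{for every } j,\text{ any } j\text{ sets cover at most a fraction }(1+\delta)\,\varphi(j/k)\text{ of }U.\tag{2}$$
Indeed, put $t=j/k$. Since $\varphi(t)\ge t/(1+t)$, the trivial bound $\min\{t,1\}$ gives (2) when $t\le\delta$ or $t\ge1/\delta$. In between, Theorem 2 with $c_0=1/\delta$ and $\eta=\delta\varphi(\delta)/2$ gives (2) for all large $k$. Instances with bounded $k$ can be decided by enumeration.

**Lemma 3** *The function $H$ is concave, the equations (1) have unique solutions, and the following hold.*

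1. *The function $\rho$ is nondecreasing. If $0\le p\le m$, $C\ge1$ and $p\le C\varphi(m-p+H(m,p))$, then $p\le C\rho(m)$.*
2. *For $\alpha>0$ we have $\varphi(\alpha/2)<\sigma(\alpha)<\rho(\alpha)<\varphi(\alpha)$ and $\rho(\alpha)<0.769\,\alpha$.*
3. *We have $\sigma(1)>0.432$ and $\rho(1)<0.578$.*

**Proof.** The function $H$ is the perspective of the concave function $\varphi$, so it is concave. It is nondecreasing in $m$, and $\partial H/\partial p\le1$. Hence $\Psi(m,p):=\varphi(m-p+H(m,p))$ is nondecreasing in $m$ and nonincreasing in $p$. Since $\Psi(m,0)\ge0$ and $\Psi(m,m)\le m$, the solution $\rho(m)$ exists, is unique, and is nondecreasing. The same argument applies to $\sigma$. In part 1, either $p\le\rho(m)$, or $p\le C\Psi(m,p)\le C\Psi(m,\rho(m))=C\rho(m)$.

For part 2, $\sigma=\varphi(\alpha-\sigma)<\alpha-\sigma$ gives $\alpha-\sigma>\alpha/2$, and hence the first inequality. The next two follow from $0<H(m,p)<p$ for $m,p>0$. For the last, let $z=\rho(\alpha)/\alpha$. Using $\varphi(t)\le t$ in (1) gives $2z+e^{-z}\le2$. The left side is increasing and exceeds $2.001$ at $z=0.769$.

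Part 3 follows from $\varphi(0.568)>0.433$ and $\Psi(1,0.578)<0.5773$. □

## 4 The Hardness Result

This section proves the following theorem.

**Theorem 4** *Fix $\varepsilon>0$. Consider instances whose costs and lengths are bounded by a polynomial in $n$, given together with positive integers $B$ and $\Gamma$. Unless P = NP, no polynomial time algorithm distinguishes between two cases:*

- *Yes: some set $W$ has $c(W)=B$ and $\mathrm{sav}(W)=\Gamma$.*
- *No: every set $W$ has $\mathrm{sav}(W)\le(1+\varepsilon)\,\rho\bigl(c(W)/B\bigr)\,\Gamma$.*

### 4.1 Overview of the Reduction

The nodes are arranged in levels, and each has a parent on the preceding level. A node has two uses. It earns a saving if its parent is also upgraded. It also covers a set of points at which the next level can earn savings. In the Yes case, one set of nodes serves both purposes without waste.

In the No case the two uses conflict. Nodes that earn savings must be children of upgraded nodes, and the sets covered by such nodes overlap more than usual. In suitable units, if $m$ parents have $p$ such children, the children cover no more than $H(m,p)<p$ unrestricted nodes would be allowed to. Averaging over many levels leads to the equation for $\rho$.

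### 4.2 The Construction

Take an instance $(U,\mathcal F,k)$ of Theorem 2 whose sets have size $s=|U|/k$. Fix $\delta$ and an integer $h\ge2$ with $(1+\delta)^2h/(h-1)\le1+\varepsilon$.

**Points and nodes.** Let $A_i:=\{1,\dots,s^i\}$. Define sets of *points*, regarded as pairwise disjoint, by
$$\Omega_0:=\{1,\dots,k\},\qquad \Omega_i:=\Omega_{i-1}\times A_{i-1}\times U.$$
Each node $v$ on level $i$ has a *box* $X(v)\subseteq\Omega_i$. Level 0 is $V_0:=\{r\}$, with $X(r):=\Omega_0$. For $1\le i\le h$ let
$$V_i:=\{(u,x,a,S): u\in V_{i-1},\ x\in X(u),\ a\in A_{i-1},\ S\in\mathcal F\}.$$
The node $v=(u,x,a,S)$ has *parent* $u$, *target* $x$, and box
$$X(v):=X(u)\times\{a\}\times S.$$
Note that the box does not depend on the target.

Put $N_0:=1$ and $N_i:=|\Omega_{i-1}|$ for $i\ge1$. A box on level $i$ has $ks^i$ points. Thus
$$N_i=k\,|A_{i-1}|\,N_{i-1},\qquad \frac{|X(v)|}{|\Omega_i|}=\frac1{N_i}\quad(v\in V_i).\tag{3}$$

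**Costs and edges.** Each node of $V_i$, $i\ge1$, costs $w_i:=N_h/N_i$, which is an integer. Let $L_2:=0$ and $L_{i+1}:=L_i+w_i$ for $2\le i\le h$. For each $2\le i\le h$ and $x\in\Omega_{i-1}$, add an *anchor* node $z_x$. The root $r$ and the anchors cost 1. There are three kinds of edges.

- *Zero edges*, with $d_0=d_1=d_2=0$, join each node of $V_1$ to $r$. They also join each node of $V_i$, $i\ge2$, to the anchor of its target.
- A *default edge*, with $d_0=d_1=d_2=L_{i+1}$, joins $r$ to $z_x$ for each $x\in\Omega_{i-1}$, $i\ge2$.
- A *link*, with $d_0=d_1=L_{i+1}$ and $d_2=L_i$, joins each node of $V_i$, $i\ge2$, to its parent.

Set $B:=hN_h$ and $\Gamma:=(h-1)N_h$. Since $h$ is constant, the graph has polynomial size. All costs and lengths are at most $hN_h\le hn$.

For $2\le i\le h$, a point $x\in\Omega_{i-1}$ is *served* by $W$ if $W$ contains a node with target $x$ together with that node's parent. Put $W_i:=W\cap V_i$ and $m_i:=|W_i|/N_i$. Let $p_i$ be the fraction of $\Omega_{i-1}$ that is served, and put $p_1:=0$. Then $p_i\le m_i$.

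**Lemma 5** *For every set $W$,*
$$c(W)\ge N_h\sum_{i=1}^hm_i,\qquad \mathrm{sav}(W)=N_h\sum_{i=1}^hp_i.$$

**Proof.** The cost bound is immediate. The zero edges form a forest, so some MST contains them all. Contract them. What remains is the root and one cluster for each anchor.

Consider the cluster of $x\in\Omega_{i-1}$. Its default edge has length $L_{i+1}$. Links arriving from level $i+1$ have length at least $L_{i+1}$. A link to level $i-1$ has length $L_i$ if both its ends are upgraded, and at least $L_{i+1}$ otherwise. So a shortest edge at the cluster has length $L_i$ if $x$ is served, and $L_{i+1}$ if not.

In a spanning tree rooted at $r$, each cluster has its own parent edge. The sum of these minima is therefore a lower bound on the weight of the tree. It is attained, since every cluster has a shortest edge leading to the root or to the preceding level. Thus each served point of $\Omega_{i-1}$ saves exactly $w_i$. □

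### 4.3 The Yes Case

**Lemma 6** *If $S_1,\dots,S_k\in\mathcal F$ partition $U$, then some set $W$ has cost $B$ and saving $\Gamma$.*

**Proof.** Starting from $W_0=\{r\}$, we construct sets $W_i\subseteq V_i$ whose boxes partition $\Omega_i$. For each $u\in W_{i-1}$, choose a bijection
$$X(u)\to A_{i-1}\times\{S_1,\dots,S_k\},\qquad x\mapsto(a_x,S_x).$$
Both sides have $ks^{i-1}$ elements. Put all the nodes $(u,x,a_x,S_x)$ into $W_i$. Their boxes partition $X(u)\times A_{i-1}\times U$, so the induction continues.

Let $W:=W_1\cup\dots\cup W_h$. Each point of $\Omega_{i-1}$ is the target of exactly one node of $W_i$. So every level costs $N_h$, and $p_i=1$ for $i\ge2$. Now apply Lemma 5. □

### 4.4 The No Case

Assume (2). For $Z\subseteq V_i$, let $\kappa_i(Z)$ be the fraction of $\Omega_i$ covered by the boxes of $Z$. Let $t_{u,a}(Z)$ be the number of nodes of $Z$ of the form $(u,\cdot,a,\cdot)$, divided by $k$. Below, $a\in A_{i-1}$ and $y\in\Omega_{i-1}$ are independent and uniform. By (3),
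$$\mathbb E_a\sum_{u\in V_{i-1}}t_{u,a}(Z)=N_{i-1}\frac{|Z|}{N_i}.\tag{4}$$

**Lemma 7** *For $1\le i\le h$ and $Z\subseteq V_i$,*
$$\kappa_i(Z)\le(1+\delta)\,\mathbb E_{a,y}\,\varphi\Bigl(\sum_{u:\,y\in X(u)}t_{u,a}(Z)\Bigr)\le(1+\delta)\,\varphi\Bigl(\frac{|Z|}{N_i}\Bigr).$$

**Proof.** Exactly $k\sum_{u:y\in X(u)}t_{u,a}(Z)$ nodes of $Z$ have a box meeting the fiber $\{y\}\times\{a\}\times U$. Each such box meets the fiber in a member of $\mathcal F$. So (2) gives the first inequality.

Each $X(u)$ contains $y$ with probability $1/N_{i-1}$. By (4), the argument of $\varphi$ has mean $|Z|/N_i$. Jensen's inequality gives the second inequality. □

The next lemma is the key step. It applies Lemma 7 a second time, to a random set of parents.

**Lemma 8** *For every set $W$ and $2\le i\le h$,*
$$\kappa_i(W_i)\le(1+\delta)^2\,\varphi\bigl(m_i-p_i+H(m_{i-1},p_i)\bigr).\tag{5}$$

**Proof.** Write $t_{u,a}:=t_{u,a}(W_i)$. For fixed $a$, let $Z_a$ contain each $u\in V_{i-1}$ independently with probability $\varphi(t_{u,a})$. The boxes of $Z_a$ cover a given point $y$ with probability
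$$1-\prod_{u:\,y\in X(u)}e^{-t_{u,a}}=\varphi\Bigl(\sum_{u:\,y\in X(u)}t_{u,a}\Bigr).$$
The first inequality of Lemma 7 therefore says that $\kappa_i(W_i)\le(1+\delta)\,\mathbb E\,\kappa_{i-1}(Z_a)$, where the expectation is over $a$ and $Z_a$. Apply Lemma 7 on level $i-1$ to each outcome of $Z_a$, and then use Jensen's inequality. This gives
$$\kappa_i(W_i)\le(1+\delta)^2\,\varphi\Bigl(\frac1{N_{i-1}}\,\mathbb E_a\sum_u\varphi(t_{u,a})\Bigr).\tag{6}$$

For each served point of $\Omega_{i-1}$, choose one node of $W_i$ that has this target and an upgraded parent. Let $P$ be the set of chosen nodes, so $|P|=p_iN_i$. Put $t'_{u,a}:=t_{u,a}(P)$ and $t''_{u,a}:=t_{u,a}(W_i\setminus P)$. Since $\varphi$ has slope at most 1,
$$\varphi(t_{u,a})\le\varphi(t'_{u,a})+t''_{u,a}.$$
By (4), $\mathbb E_a\sum_ut''_{u,a}=N_{i-1}(m_i-p_i)$.

The numbers $t'_{u,a}$ vanish unless $u\in W_{i-1}$. If $W_{i-1}\ne\emptyset$, then (4) and Jensen's inequality over $W_{i-1}\times A_{i-1}$ give
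$$\mathbb E_a\sum_u\varphi(t'_{u,a})\le|W_{i-1}|\,\varphi\Bigl(\frac{N_{i-1}p_i}{|W_{i-1}|}\Bigr)=N_{i-1}H(m_{i-1},p_i).$$
If $W_{i-1}=\emptyset$, the first and last expressions are both zero. Substituting these bounds into (6) proves (5). □

**Proof of Theorem 4.** The Yes case is Lemma 6. In the No case, fix $W$ and define $m_0:=m_h$. Since $p_1=0$, Lemma 7 shows that (5) also holds for $i=1$.

A served point of $\Omega_i$ lies in the box of a node of $W_i$. Hence $p_{i+1}\le\kappa_i(W_i)$ for $1\le i<h$, and trivially $p_1\le\kappa_h(W_h)$. Let $\bar m$ and $\bar p$ be the averages of $m_i$ and $p_i$ over $1\le i\le h$. Averaging (5), and using the concavity of $\varphi$ and $H$, we obtain
$$\bar p\le(1+\delta)^2\,\varphi\bigl(\bar m-\bar p+H(\bar m,\bar p)\bigr).$$
Lemma 3 now gives $\bar p\le(1+\delta)^2\rho(\bar m)$. By Lemma 5, $\bar m\le c(W)/B$ and
$$\mathrm{sav}(W)=\frac h{h-1}\,\bar p\,\Gamma\le(1+\varepsilon)\,\rho\bigl(c(W)/B\bigr)\,\Gamma.\qquad\square$$

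### 4.5 Consequences

**Corollary 9 (Non-Approximability)** *Unless P = NP, the following hold for polynomially bounded costs and lengths.*

1. *No polynomial time algorithm has yield $\rho(\alpha)+\varepsilon$ at budget factor $\alpha$. In particular, none has yield 0.578 at budget factor 1.*
2. *The same holds in the Paik–Sahni model for every fixed rational $\xi\in(0,1)$.*
3. *In the general model, the minimum quotient cost cannot be approximated within a factor 1.3 in polynomial time.*

**Proof.** In the Yes case, an algorithm as in part 1 returns a set of cost at most $\alpha B$ whose saving exceeds $(1+\varepsilon)\rho(\alpha)\Gamma$, because $\rho(\alpha)<1$. In the No case there is no such set.

For part 2, start from $L_2:=\lceil N_h\xi/(1-\xi)\rceil$. Then $L_i/\xi\ge L_{i+1}$ for all $i$. Give the links from level $i$ the lengths $(L_i/\xi^2,L_i/\xi,L_i)$. Give default edges the lengths $(L_{i+1},\xi L_{i+1},\xi^2L_{i+1})$, and let the root and the anchors cost $\lfloor\alpha B\rfloor+1$. The proof of Lemma 5 is unchanged for sets that avoid the root and the anchors. These include the set of Lemma 6 and all sets of cost at most $\alpha B$. Finally, scale the lengths and $\Gamma$ by a constant to make them integral.

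For part 3, the minimum quotient cost is at most $B/\Gamma$ in the Yes case. In the No case, Lemma 3 shows that it is at least $B/(0.769(1+\varepsilon)\Gamma)$. This exceeds $1.3B/\Gamma$ for small $\varepsilon$. □

Lemma 17 of [KM+99] finds a set whose quotient cost is at most $2(1+\varepsilon)^2$ times the optimal cost divided by the remaining distance to the target. Taking the target $\mathrm{MST}(G,d_0)-\Gamma$ above shows that no polynomial time selection rule can replace this constant by 1.3, unless P = NP.

## 5 The Algorithms

Let $G$ carry the lengths $d_0$, and suppose that each of a number of *items* contributes additional weighted edges. The decrease in MST weight is then a monotone submodular function of the set of items [KM+99, Lemma 14]. Both algorithms use this fact. We write $W^*$ for an optimal set for budget $B$, and $T^*$ for an MST under $d_{W^*}$.

### 5.1 Bounded Costs

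**Theorem 10** *Fix $\alpha\ge1$, $\varepsilon>0$ and an integer $C$. If all costs lie in $\{1,\dots,C\}$, yield $\varphi(\alpha)-\varepsilon$ at budget factor $\alpha$ is attainable in polynomial time. Unless P = NP, yield $\varphi(\alpha)+\varepsilon$ is not, even for $C=1$.*

**Proof.** Fix a large integer $t$. If $B<2t^2C$, find $W^*$ by enumeration. Otherwise, the items are the nonempty sets $I\subseteq V$ with $|I|\le2t$. Item $I$ costs $c(I)$ and contributes a copy of each edge $e$ with length $d_I(e)$. Let $F$ be the resulting submodular function. Upgrading the union of a collection $\mathcal I$ of items saves at least $F(\mathcal I)$.

Root each tree of the forest induced by $W^*$ in $T^*$. While a tree has at least $t$ edges, take a deepest node $v$ whose subtree has at least $t$ edges. Each branch below $v$ has at most $t$ edges, so some branches together have between $t$ and $2t-1$ edges. Make their nodes, including $v$, into an item, and delete these nodes except $v$. Each remaining tree is one further item.

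There are at most $|W^*|/t\le B/t$ cuts, and each duplicates one node. So the items cost at most $B':=(1+C/t)B$ in total. The upgraded endpoints of any edge of $T^*$ lie together in one item, so the items have $F$-value at least $\mathrm{OPT}(B)$.

The algorithm adds items of greatest marginal value per unit cost. It stops when the total cost exceeds $\alpha B-2tC$ or no item has positive marginal value. It spends at most $\alpha B$. By submodularity, while $\mathrm{OPT}(B)-F$ is positive, adding $I$ multiplies it by at most $1-c(I)/B'$. The yield is therefore at least
$$\varphi\Bigl(\frac{\alpha-1/t}{1+C/t}\Bigr),$$
which tends to $\varphi(\alpha)$ as $t$ grows.

The lower bound is the standard covering reduction. Join a root to every $S\in\mathcal F$ by a zero edge, and to every $y\in U$ by an edge of constant length 1. Join $S$ to each $y\in S$ with lengths $(1,0,0)$. An upgraded element can be replaced by a set containing it, or dropped if there is none. The saving is then the number of covered elements, and (2) applies with $B=k$. □

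### 5.2 Arbitrary Costs

**Theorem 11** *Fix $\alpha\ge1$ and $\varepsilon>0$. For arbitrary costs and lengths, yield $\sigma(\alpha)-\varepsilon$ at budget factor $\alpha$ is attainable in polynomial time.*

The idea is to choose only the centers of the claws greedily, and to buy all the leaves at the end.

**Proof.** We may assume $\varepsilon<\sigma(\alpha)$. Fix a rational $\sigma\in[\sigma(\alpha)-\varepsilon/2,\sigma(\alpha)]$ and put $m:=\alpha-\sigma$. Then $\varphi(m)\ge\sigma$ and $m>1/2$. Let $J:=\lceil16/\varepsilon\rceil$. Choose, in this order, an integer $K$ and reciprocals of integers $\eta$ and $\theta$ such that
$$J^{1/K}\le1+1/J,\qquad (K\eta)^{1/K}\le1/J,\qquad \theta(J/\eta+2)\le1/J.$$
The algorithm tries polynomially many guesses and returns the best result of cost at most $\alpha B$. We analyze the correct guesses.

*Step 1: making the costs small.* If $|W^*|\le\theta^{-2}$, enumeration finds an optimum. Otherwise, divide the $\theta^{-2}$ most expensive nodes of $W^*$ into $1/\theta$ groups of equal size.

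Add the edges of $T^*$, with their upgraded lengths, to $(G,d_0)$ one at a time, and assign to each the decrease it causes. These values sum to $\mathrm{OPT}(B)$. By submodularity, any subset of the edges causes a decrease at least equal to the sum of its values. Each edge meets at most two groups. So for some group $Q$, the set $W':=W^*\setminus Q$ saves at least $(1-2\theta)\mathrm{OPT}(B)$.

Guess the union $Z$ of the other groups, and put $B':=B-c(Z)$. Every node of $W'\setminus Z$ costs at most $\theta c(Q)\le\theta B'$. Pay for $Z$, reset its costs to zero, and allow upgrades only in $V':=\{v:c(v)\le\theta B'\}$. Since $\alpha\ge1$, we may spend a further $\alpha B'$. If $B'=0$, return $V'$.

Otherwise, we may assume $\mathrm{sav}(W')>0$. Guess a power $\Gamma$ of $1+\theta$ with $(1-\theta)\mathrm{sav}(W')\le\Gamma\le\mathrm{sav}(W')$. Rescale costs and lengths so that $B'=\Gamma=1$. Now $W'\subseteq V'$, $c(W')\le1$ and $\mathrm{sav}(W')\ge1$.

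*Step 2: pricing the leaves.* For $S\subseteq V'$, form a multigraph $G_S$ whose edges have a length and a price. It contains each edge of $G$ with length $d_0$ and price 0. For each $u\in S$ and edge $e=uv$, it also contains

- a copy of $e$ with length $d_1(e)$ and price 0, and
- if $v\in V'$, a copy with length $d_2(e)$ and price $c(v)$, which *pays for* $v$.

The *gain* of a spanning tree $T$ of $G_S$ is $\mathrm{MST}(G,d_0)$ minus its length. Upgrading $S$ and the nodes paid for by $T$ costs at most $c(S)+\mathrm{price}(T)$ and saves at least $\mathrm{gain}(T)$. For $\lambda\ge0$ put
$$g_\lambda(S):=\max_T\bigl(\mathrm{gain}(T)-\lambda\,\mathrm{price}(T)\bigr).$$
This is one MST computation. It is nonnegative, monotone and submodular in $S$, and nonincreasing in $\lambda$.

Root an MST for $d_{W'}$, and let each edge with both ends in $W'$ pay for its lower end. No node is paid for twice, so $g_\lambda(W')\ge1-\lambda$.

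*Step 3: choosing the centers.* For $\lambda\in\Lambda:=\{0,1/J,\dots,1-1/J\}$ define
$$R_\lambda(S):=\max\Bigl\{0,\,1-\frac{g_\lambda(S)}{1-\lambda}\Bigr\},\qquad \Delta_\lambda(u,S):=R_\lambda(S)-R_\lambda(S\cup\{u\}).$$
The function $1-R_\lambda$ is monotone and submodular, and $R_\lambda(W')=0$. Hence $\sum_{u\in W'}\Delta_\lambda(u,S)\ge R_\lambda(S)$.

There is a set $Y\subseteq W'$ of size at most $J/\eta$ such that $\Delta_\lambda(u,S)\le\eta$ for all $u\in W'$, $\lambda\in\Lambda$ and $S\supseteq Y$. To see this, start from $Y=\emptyset$ and keep adding a node $u\in W'$ with $\Delta_\lambda(u,Y)>\eta$ for some $\lambda$. Each addition lowers $\sum_\lambda R_\lambda(Y)\le J$ by more than $\eta$. Guess $Y$, and define the potential
$$\Phi(S):=\sum_{\lambda\in\Lambda}R_\lambda(S)^K-JK\eta.$$
For $0\le\Delta\le R\le1$ and $\Delta\le\eta$,
$$R^K-(R-\Delta)^K\ge K\Delta(R-\Delta)^{K-1}\ge K\Delta\max\{0,R^{K-1}-K\eta\}.$$
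Summing over $u$ and $\lambda$, we get for every $S\supseteq Y$
$$\sum_{u\in W'}\bigl(\Phi(S)-\Phi(S\cup\{u\})\bigr)\ge K\,\Phi(S).\tag{7}$$

Start with $S$ consisting of $Y$ and all nodes of cost zero. While $\Phi(S)>0$ and $c(S\setminus Y)<m-1/J$, add a node of $V'\setminus S$ that decreases $\Phi$ most per unit cost. By (7) and $c(W')\le1$, adding $u$ multiplies $\Phi$ by at most $1-Kc(u)\le e^{-Kc(u)}$. At the end, $\Phi(S)\le Je^{-K(m-1/J)}$. Therefore, for each $\lambda\in\Lambda$,
$$R_\lambda(S)\le J^{1/K}\bigl(e^{-(m-1/J)}+(K\eta)^{1/K}\bigr)\le e^{-m}+4/J\le1-\sigma+4/J.$$
For $\lambda\le1$, round $\lambda$ up to a multiple of $1/J$. For $\lambda\ge1$, use $g_\lambda\ge0$. We obtain
$$g_\lambda(S)+\lambda\sigma\ge\sigma-5/J\qquad\text{for all }\lambda\ge0.\tag{8}$$

*Step 4: buying the leaves.* This step follows [RG96]. Let $\lambda^*$ minimize the convex, piecewise linear left side of (8). We may take it to be 0 or one of the polynomially many values at which two edges change order under the weights $\mathrm{length}+\lambda\,\mathrm{price}$.

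Among the trees attaining $g_{\lambda^*}(S)$, one has price at most $\sigma$. If $\lambda^*=0$, take that tree. Otherwise, another has price at least $\sigma$. Both are found by breaking ties in Kruskal's algorithm. They are joined by single edge exchanges through optimal trees, and each exchange changes the price by at most $\theta$. So we find an optimal tree with price in $[\sigma,\sigma+\theta]$. In both cases, (8) shows that the gain is at least $\sigma-5/J$.

The total cost is at most
$$\theta J/\eta+(m-1/J+\theta)+(\sigma+\theta)\le\alpha.$$
In the original units, the saving is at least $(\sigma-5/J)(1-3\theta)\mathrm{OPT}(B)\ge(\sigma(\alpha)-\varepsilon)\mathrm{OPT}(B)$. □

## 6 Hardness Result for Directed Networks

The algorithm of [KM+99] meets its weight bound without any violation. We show that this feature depends on the network being undirected. In the *directed problem*, arcs have lengths $d_0\ge d_1\ge d_2$. We seek a cheapest set of upgrades after which some spanning arborescence with a given root has weight at most $D$.

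SMALLEST $\ell$-EDGE SUBGRAPH asks for the fewest vertices of a graph that span at least $\ell$ edges. The Almost-Exponential Time Hypothesis (Almost-ETH) states that 3SAT on $n$ variables has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$. Under this hypothesis, SMALLEST $\ell$-EDGE SUBGRAPH has no polynomial time $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon>0$ [Man26, Corollary 2].

**Theorem 12** *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No polynomial time algorithm for the directed problem always meets the bound $D$ at a cost within a factor $2^{(\log n)^{1-\varepsilon}}$ of the optimum. This holds for unit costs and lengths in $\{0,1,2\}$.*

**Proof.** Let the given graph have edges $u_jv_j$, $1\le j\le q$. Keep its vertices, and add a root $s_0$ and nodes $a_j,b_j,s_j$ for each $j$. Add the following arcs:

- $s_{j-1}\to a_j\to b_j\to s_j$, each of constant length 1;
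- a shortcut $s_{j-1}\to s_j$ of constant length 2;
- $u_j\to a_j$ and $v_j\to b_j$, with lengths $(1,0,0)$;
- an arc of length 0 from $s_q$ to each original vertex.

In an arborescence, every original vertex is a child of $s_q$. So the path from $s_0$ to $s_q$ avoids the original vertices. For each $j$ it uses either the shortcut or all of $s_{j-1}\to a_j\to b_j\to s_j$. Hence the least total length of the arcs entering $a_j$, $b_j$ and $s_j$ is 2 if both $u_j\to a_j$ and $v_j\to b_j$ have length 0, and it is 3 otherwise. These minima can be attained simultaneously.

An upgrade of $a_j$ or $b_j$ can be moved to $u_j$ or $v_j$ without loss, and upgrades of the $s_j$ have no effect. If only original vertices are upgraded, the minimum weight is $3q$ minus the number of edges they span. With $D:=3q-\ell$, the reduction therefore preserves approximation ratios. The number of nodes grows at most quadratically, so the cited result with $\varepsilon/2$ completes the proof. □
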